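# Classification from positive and unlabeled data with likelihoods of different smoothness: minimax rates and the cost of an unknown class prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida, Washio, Ohshiro and Taniguchi proved that the maximum likelihood label is determined by the positive and unlabeled densities, whatever the training and test class priors are. We determine how accurately this label can be learned from finite samples when each class has its own smoothness in each coordinate. The number of labeled positives needed is governed by the *larger* of the two smoothness exponents in each coordinate, because the unlabeled data supply the remaining detail. A classifier called Detail Transfer PUC (DT-PUC) attains the minimax rate without knowing either prior. When the negative class is the smoother one in some coordinate, it can be polynomially more accurate than the plug-in rule of Yoshida et al., and than every classifier given the same positives and unlimited labeled negatives. We also find a sharp threshold in the margin exponent above which ignorance of the training prior slows the optimal rate. The upper and lower bounds match up to constants under an explicit condition on the exponents.

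**Keywords:** Classification from positive and unlabeled data, likelihood invariance, minimax rate, anisotropic smoothness, margin condition

## 1. Introduction

Classification from positive and unlabeled data (PUC) seeks a binary classifier when one class has never been labeled. It is common in measurement, where reference specimens are expensive and routine readings are plentiful. The two classes often have different regularity. For example, one may produce narrow spectral lines and the other a broad background, or each may sharply constrain a different group of features.

Yoshida et al. [21] studied such tasks when the positive and negative likelihoods $p$ and $q$ are fixed by the sensor. The unlabeled training data and the test data have densities

$$u=\pi p+(1-\pi)q,\qquad p_M=\pi_Mp+(1-\pi_M)q,$$

with unknown and unrelated priors $\pi$ and $\pi_M$. Their core result [21, Theorem 1] is that, for all such priors,

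$$p(x)\ge q(x)\iff p(x)\ge u(x).\tag{1}$$

Their NL-PUC inserts kernel estimates of $p$ and $u$ into Eq. (1). Their EL-PUC also uses unlabeled data to estimate $p$, and [21, Theorem 2] gives a sufficient condition for this to reduce the pointwise mean square error.

Two questions remain. First, Eq. (1) concerns exact densities. It does not say how well $n$ positives and $m$ unlabeled samples determine the label, or whether substituting estimates is efficient. Second, the absence of $\pi$ from Eq. (1) does not show that knowing $\pi$ is useless for learning.

Let $p$ and $q$ have smoothness $\beta_i$ and $\gamma_i$ in coordinate $i$, let $\alpha$ be the margin exponent, and put

$$\Delta_P=\sum_i\frac1{\beta_i},\qquad \Delta_N=\sum_i\frac1{\gamma_i},\qquad \Delta_0=\sum_i\frac1{\max\{\beta_i,\gamma_i\}}.$$

This paper makes the following contributions.

1. We extend Eq. (1) to a rule that uses $p$ only through the component that it shares with the negative class (Lemma 1).
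2. Under the condition in Eq. (7), we prove that the minimax excess error is of order
$$n^{-\frac{1+\alpha}{2+\max\{\Delta_0,\alpha\}}}+m^{-\frac{1+\alpha}{2+\max\{\Delta_P,\Delta_N\}}}.$$
If $\pi$ is known, $\max\{\Delta_0,\alpha\}$ is replaced by $\Delta_0$ (Theorems 1 and 2).
3. We show that plug-in use of Eq. (1), and supervised learning with unlimited negatives, cannot beat $n^{-(1+\alpha)/(2+\Delta_P)}$ (Theorem 3).
4. We determine how much unlabeled data can improve the estimation of $p$ itself (Theorem 4).

## 2. Problem setting

Let $\mathcal X=[-1/2,1/2]^d$ with Lebesgue measure $\lambda$. A classifier is learned from two independent data sets $D_P$ and $D_U$ of sizes $n$ and $m$, where $2\le n\le m$. No test data are available during training.

The $C^s$ norm of a univariate function is the largest supremum norm of its derivatives of orders $0,\dots,l=\lceil s\rceil-1$, plus the $(s-l)$-Hölder constant of the $l$th derivative. For $\sigma\in(0,\infty)^d$, let $\|f\|_\sigma$ be the supremum, over $i$ and over lines parallel to the $i$th axis, of the $C^{\sigma_i}$ norm of $f$ on the line. Write $\Delta(\sigma)=\sum_i1/\sigma_i$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

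**Assumption 1.** $D_P$ and $D_U$ are i.i.d. samples from $p$ and $u$, and $\pi\in[\pi_0,1-\pi_0]$ for a fixed $\pi_0\in(0,1/2)$. The test prior $\pi_M\in[0,1]$ is arbitrary. □

**Assumption 2.** $\|p-1\|_\beta\le L$ and $\|q-1\|_\gamma\le L$, where $L>0$. □

**Assumption 3.** $\lambda\{|p-q|\le t\}\le Kt^\alpha$ for all $t>0$, where $\alpha\in[0,1]$ and $K\ge1$. □

The smoothness assumed in [21] gives $\beta=\gamma=(2,\dots,2)$. Assumption 3 is a margin condition of the kind used in [1]. It is void for $\alpha=0$, and $\alpha=1$ describes likelihoods that cross transversally. We do not assume irreducibility, so $\pi$ need not be identifiable.

We identify a classifier with the set $G$ that it labels positive. The maximum likelihood classifier is $G^*=\{p\ge q\}$. Our losses are

$$\mathcal E(G)=\int_{G\triangle G^*}|p-q|\,d\lambda,\qquad \mathcal D(G)=\int_{G\triangle G^*}p_M\,d\lambda.$$

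The first is the excess of the sum of the false positive and false negative rates over its minimum. The second is the probability that a test sample does not receive its maximum likelihood label. Splitting according to whether $|p-q|>t$ gives

$$\lambda(G\triangle G^*)\le \mathcal E(G)/t+Kt^\alpha\qquad(t>0).\tag{2}$$

The rates are expressed through

$$\varepsilon=\max\left\{n^{-1/(2+\Delta_0)},\ m^{-1/(2+\Delta_P)},\ m^{-1/(2+\Delta_N)}\right\},\qquad \varepsilon_*=\max\left\{\varepsilon,\ n^{-1/(2+\alpha)}\right\}.$$

Fix an integer $\ell$ with $\ell+1\ge\max_i(\beta_i\vee\gamma_i)$. Positive constants $c,C$ may change between occurrences and depend only on $d,\beta,\gamma,\ell,L,K,\alpha,\pi_0$.

## 3. Related work

Two lines of research bear on this problem. The first concerns PUC and its error rates. Eq. (1) is related to the invariance of likelihood ratio tests and of the balanced error under contamination [2,13]. Finite-sample bounds are known for VC classes [4,11] and for density ratio models under prior shift [14]. Niu et al. [15] showed that positive and unlabeled data can give a smaller error bound than positive and negative data, with both bounds of order $n^{-1/2}$ in the number of positives.

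Nonparametric minimax results assign one smoothness exponent to the posterior, as in [1] and, with unknown label noise, in [16]. Closest to our model, Maity et al. [10] treat label shift with labeled data from both classes and one exponent for both likelihoods. Their unlabeled sample does not improve the nonparametric term. The demixing theory of Fan et al. [6] also uses a common exponent. Such analyses do not detect the gain from unequal smoothness. Singh et al. [18] obtain faster rates from unlabeled data through a cluster assumption, which we do not make.

The second line exploits differences in regularity. Offset transfer learning estimates a rough function from a large sample and a smooth correction from a small one [3,5,8]. When one class is smoother in every coordinate, our construction is a version of that idea with an unknown multiplier. Separating summands by their different structure is also the principle of morphological component analysis [19]. Liu and Gao [9] allow two mixture components to have different smoothness, for pointwise estimation without a clean sample.

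To our knowledge, the rate in terms of $\Delta_0$, the polynomial separation from supervised learning, and the threshold $\alpha=\Delta_0$ are new. Our proofs use the plug-in argument of [1], the offset symmetrization of [7], and Assouad's method [20]. Lemma 4 is a two-sample version of a familiar type of fast-rate oracle inequality [12].

## 4. Proposed method and theoretical analysis

### 4.1. Detail Transfer PUC (DT-PUC)

Put $F=p-u=(1-\pi)(p-q)$ and $\theta=(1-\pi)/\pi$. Then $G^*=\{F\ge0\}$.

**Lemma 1.** For commuting linear operators $S$ and $T$,

$$F=STp-Tu+\theta S(I-T)u+R,\tag{3}$$

where

$$R=[(1-\pi)I+\pi T](I-S)p-\theta[\pi I+(1-\pi)S](I-T)q.$$

In particular, $R=0$ if $Sp=p$ and $Tq=q$. □

*Proof.* We have both $F=p-u$ and $F=\theta(u-q)$. Apply $T$ to the first identity and $I-T$ to the second, and add them. This gives Eq. (3) with

$$R=T(I-S)p+\theta(I-S)(I-T)u-\theta(I-T)q.$$

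Now substitute $\theta u=(1-\pi)p+\theta(1-\pi)q$. □

The choice $S=T=I$ recovers Eq. (1). In general, $S$ only has to approximate $p$, and $T$ only has to approximate $q$. The labeled data are needed just for $STp$ and the number $\theta$.

For $j\in\mathbb N_0^d$, partition $\mathcal X$ into boxes with sides $2^{-j_i}$, and put $|j|=\sum_i j_i$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $\ell$ in each variable on every box. It has three standard properties.

- **(P1)** $\Pi_j\Pi_k=\Pi_{j\wedge k}$.
- **(P2)** Its kernel is bounded by $C2^{|j|}$ and vanishes unless both arguments lie in the same box. Hence $\|\Pi_jf\|_\infty\le C\|f\|_\infty$.
- **(P3)** $\|f-\Pi_jf\|_\infty\le C\|f\|_\sigma\sum_i2^{-j_i\sigma_i}$ for $\sigma\in\{\beta,\gamma\}$.

Indeed, $\Pi_j$ is a tensor product $\Pi^{(1)}\cdots\Pi^{(d)}$ of univariate projections with nested ranges, which gives (P1). Rescaled Legendre polynomials give (P2). Taylor's theorem, applied to each term of $I-\Pi_j=\sum_i\Pi^{(1)}\cdots\Pi^{(i-1)}(I-\Pi^{(i)})$, gives (P3). We apply $\Pi_j$ to measures through its kernel.

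Split each data set into two parts whose sizes differ by at most one. Let $\hat\mu_P,\hat\mu_U$ be the empirical measures of the first parts, and $\hat\mu_P',\hat\mu_U'$ those of the second. Their expectations are denoted by $\mu_P,\mu_U$. With $S=\Pi_j$ and $T=\Pi_k$, define

$$\hat F_{j,k,\vartheta}=ST\hat\mu_P-T\hat\mu_U+\vartheta S(I-T)\hat\mu_U,\qquad G_{j,k,\vartheta}=\{\hat F_{j,k,\vartheta}\ge0\}.$$

Given a finite set $\Lambda$ of pairs $(j,k)$, DT-PUC returns

$$\hat G\in\operatorname*{argmax}_{G\in\mathcal G}\ \{\hat\mu_P'(G)-\hat\mu_U'(G)\},\qquad \mathcal G=\{G_{j,k,\vartheta}:(j,k)\in\Lambda,\ \vartheta\in\mathbb Q\}.\tag{4}$$

The criterion takes finitely many values, so a maximizer exists. Ties are broken by a fixed enumeration. For each $(j,k)$, the maximum can be found by sorting the values of $\vartheta$ at which a held-out sample changes label.

### 4.2. Theoretical accuracy of DT-PUC

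We first show that $\mathcal G$ can contain a good candidate, and then that Eq. (4) finds one. Define

$$j_i^*=\lfloor\beta_i^{-1}\log_2(1/\varepsilon)\rfloor,\qquad k_i^*=\lfloor\gamma_i^{-1}\log_2(1/\varepsilon)\rfloor.\tag{5}$$

**Lemma 2.** For every fixed $\vartheta$ with $|\vartheta-\theta|\le\varepsilon$,

$$\mathrm E\,\mathcal E(G_{j^*,k^*,\vartheta})\le C\varepsilon^{1+\alpha}.$$ □

*Proof.* Write $\hat F=\hat F_{j^*,k^*,\vartheta}$. By (P3), $(I-S)p$ and $(I-T)q$ are uniformly bounded by $C\varepsilon$. Lemma 1 and (P2) therefore give $\|\mathrm E\hat F-F\|_\infty\le C\varepsilon$.

The definition of $\varepsilon$ implies

$$2^{|j^*\wedge k^*|}\le\varepsilon^{-\Delta_0}\le n\varepsilon^2,\qquad 2^{|j^*|}\le m\varepsilon^2,\qquad 2^{|k^*|}\le m\varepsilon^2.\tag{6}$$

Let $\hat\mu$ be the empirical measure of $r$ samples from $p$ or $u$. Both densities are at most $1+L$. By (P2), $\Pi_j\hat\mu(x)$ is an average of i.i.d. variables whose absolute values and variances are at most $C2^{|j|}$. Its fourth central moment is thus at most

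$$C\{(2^{|j|}/r)^2+(2^{|j|}/r)^3\}.$$

Applying this to each term of $\hat F$, with (P1) and Eq. (6), gives $\mathrm E|\hat F(x)-F(x)|^4\le C\varepsilon^4$.

If $x$ is misclassified, then $|\hat F(x)-F(x)|\ge|F(x)|\ge\pi_0|p(x)-q(x)|$. By Markov's inequality, the expected loss is at most

$$\int|p-q|\min\left\{1,\frac{C\varepsilon^4}{|p-q|^4}\right\}d\lambda\le K\varepsilon^{1+\alpha}+\sum_{i\ge0}C\varepsilon2^{-3i}K(2^{i+1}\varepsilon)^\alpha\le C\varepsilon^{1+\alpha}.$$

Here the integral was split into $\{|p-q|\le\varepsilon\}$ and the sets $\{2^i\varepsilon<|p-q|\le2^{i+1}\varepsilon\}$. □

A *chain* is a family of sets totally ordered by inclusion. The next lemma lets us search over $\vartheta$ without a logarithmic loss.

**Lemma 3.** Let $\mathcal A$ be a union of $J$ countable chains of measurable sets, with $\emptyset\in\mathcal A$. Let $\hat\mu$ be the empirical measure of $r$ i.i.d. samples from $\mu$. For $\kappa\in(0,1]$,

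$$\mathrm E\sup_{A\in\mathcal A}\{|\hat\mu(A)-\mu(A)|-\kappa\mu(A)\}\le\frac{9(1+\log J)}{\kappa r}.$$ □

*Proof.* For either sign, put $h=1\pm\kappa/2$. Then

$$\pm(\hat\mu-\mu)-\kappa\mu=\pm h(\hat\mu-\mu)-\tfrac\kappa2(\hat\mu+\mu).$$

By Jensen's inequality, replacing $\mu$ on the right by an independent copy of $\hat\mu$ does not decrease the expected supremum. Exchanging corresponding points of the two samples at random leaves the last term unchanged. Hence the expected supremum is at most

$$\frac2r\,\mathrm E\sup_{A\in\mathcal A}\sum_{i=1}^r(h\xi_i-\kappa/2)1_A(X_i),$$

where the $\xi_i$ are independent uniform signs.

Condition on the $X_i$. Along one chain, these sums are partial sums of a random walk with steps $h\xi_i-\kappa/2$. For $\nu=4\kappa/9$, the bound $h\le3/2$ gives

$$\mathrm E e^{\nu(h\xi_i-\kappa/2)}\le e^{\nu^2h^2/2-\nu\kappa/2}\le1.$$

By the maximal inequality for nonnegative supermartingales, the walk exceeds $t\geq0$ with probability at most $e^{-\nu t}$. The supremum over $J$ chains therefore has expectation at most $(1+\log J)/\nu$. The suprema for the two signs are nonnegative, and adding their bounds proves the lemma. □

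**Lemma 4.** Condition on the first parts of the data. For every $G_0\in\mathcal G$,

$$\mathrm E\,\mathcal E(\hat G)\le C\mathcal E(G_0)+C\left(\frac{1+\log|\Lambda|}{n}\right)^{\frac{1+\alpha}{2+\alpha}}.$$ □

*Proof.* Put $t=((1+\log|\Lambda|)/n)^{1/(2+\alpha)}$. Since $\mathcal E\le2$, we may assume $t\le1$. Let

$$\Xi(G)=\int(1_G-1_{G^*})\,d(\hat\mu_P'-\mu_P-\hat\mu_U'+\mu_U).$$

Because $\int_{G^*}F-\int_GF=(1-\pi)\mathcal E(G)$, Eq. (4) implies

$$(1-\pi)\mathcal E(\hat G)\le(1-\pi)\mathcal E(G_0)+\Xi(\hat G)-\Xi(G_0).$$

Fix $(j,k)$ and let $v=S(I-T)\hat\mu_U$. As $\vartheta$ increases, $G_{j,k,\vartheta}$ grows on $\{v\ge0\}$ and shrinks on $\{v<0\}$. Intersect each of $G_{j,k,\vartheta}\setminus G^*$ and $G^*\setminus G_{j,k,\vartheta}$ with these two regions. This partitions $G_{j,k,\vartheta}\triangle G^*$ into four sets, each of which runs through a chain as $\vartheta$ varies.

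Take $\kappa=\pi_0t/(4+4L)$. Let $Z_P,Z_U$ be the suprema in Lemma 3 for $\hat\mu_P',\hat\mu_U'$ over these $4|\Lambda|$ chains, with the empty set added. By Eq. (2), every $G\in\mathcal G$ satisfies

$$\Xi(G)\le\kappa(\mu_P+\mu_U)(G\triangle G^*)+4Z_P+4Z_U\le\frac{\pi_0}2\{\mathcal E(G)+Kt^{1+\alpha}\}+4Z_P+4Z_U.$$

Use this for $\hat G$, together with $1-\pi\ge\pi_0$, $\mathrm E\,\Xi(G_0)=0$, $m\ge n$ and Lemma 3. We obtain

$$\frac{\pi_0}2\,\mathrm E\,\mathcal E(\hat G)\le\mathcal E(G_0)+Ct^{1+\alpha}+\frac{C(1+\log|\Lambda|)}{nt}.$$

The last two terms have the same order by the choice of $t$. □

These lemmas give the finite-sample form of Eq. (1).

**Theorem 1.** Under Assumptions 1–3, the following hold for every $\pi_M$.

(a) DT-PUC with $\Lambda=\{(j^*,k^*)\}$, which uses neither prior, satisfies

$$\mathrm E\,\mathcal E(\hat G)\le C\varepsilon_*^{1+\alpha},\qquad \mathrm E\,\mathcal D(\hat G)\le C\varepsilon_*^\alpha.$$

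(b) If $\pi$ is known, $G_{j^*,k^*,\theta}$ satisfies these bounds with $\varepsilon$ in place of $\varepsilon_*$.

(c) DT-PUC with $\Lambda=\{0,\dots,\lceil\log_2n\rceil^2\}^{2d}$, whose only tuning parameter is $\ell$, satisfies the bounds in (a) with $\varepsilon_*$ replaced by

$$\max\{\varepsilon,\ (n^{-1}\log\log(8n))^{1/(2+\alpha)}\}.$$

This is at most $C\varepsilon$ when $\alpha<\Delta_0$. □

*Proof.* For (a), apply Lemma 4 to $G_0=G_{j^*,k^*,\vartheta}$, where $\vartheta$ is a rational number within $\varepsilon$ of $\theta$. Then take expectations and use Lemma 2. Part (b) is Lemma 2 with $\vartheta=\theta$.

For (c), $\varepsilon\ge n^{-1/2}$ implies that $(j^*,k^*)\in\Lambda$ once $n$ exceeds a constant. Also $1+\log|\Lambda|\le C\log\log(8n)$, so the argument for (a) applies. Smaller $n$ are covered by enlarging $C$.

In each case, the bound on $\mathcal D$ follows from $p_M\le1+L$ and Eq. (2), with $t$ equal to $\varepsilon_*$ or its stated replacement. □

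### 4.3. Optimality and the cost of an unknown prior

The lower bounds require

$$\alpha\le\Delta(a),\qquad\text{where }a_i=\min\{2\lceil\beta_i/2\rceil,\ \beta_i\vee\gamma_i\}.\tag{7}$$

This holds whenever $\alpha\le\Delta_0$. It holds for every $\alpha\in[0,1]$ if $\beta_i\le2$ for two coordinates, or if $d\ge2+\max_i\beta_i$. In this subsection we assume Eq. (7), and constants do not depend on $K$.

We construct functions on $\mathcal X_+=\{x\in\mathcal X:x_1>0\}$ and extend them to $\mathcal X$ as odd functions of $x_1$, keeping their names. Each is a multiple of $x_1$ on $\{x_1\le1/8\}$. The extensions therefore have comparable smoothness norms and integrate to zero. Pointwise inequalities and supports refer to $\mathcal X_+$.

Let $z=(1/4,0,\dots,0)$ and $y=x-z$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put

$$Z=\{\|y\|_\infty\le1/16\},\quad \chi=\phi(16y),\quad H(y)=\sum_i|y_i|^{a_i},\quad B=\chi H+(1-\chi)x_1.$$

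Each $a_i$ is an even integer or equals $\beta_i\vee\gamma_i$. Hence $\|B\|_{\beta\vee\gamma}\le C$.

For $\eta\in(0,1]$ and $c_0=32^{-\max_i a_i}$, define

$$b=c_0\eta^{\alpha/\Delta(a)},\quad w_i=b^{1/a_i},\quad W=\{|y_i|\le w_i\text{ for all }i\},\quad g=H(y)\phi(y/w),$$

with coordinatewise division. Then $w_i\le1/32$ and $\lambda(W)=c\eta^\alpha$, and Eq. (7) gives $b\ge c_0\eta$.

For $h\in(0,1]^d$, rescaling gives

$$\|\varphi(y/h)\|_\sigma\le\|\varphi\|_\sigma\max_i h_i^{-\sigma_i},\tag{8}$$

where the norm on the right is taken on $\mathbb R^d$. Since $g=b(H\phi)(y/w)$ and $a_i\ge\beta_i$, we have $\|g\|_\beta\le C$.

The function $B-g$ is nonnegative and vanishes on $W$. It equals $H$ on $Z$ outside the box $\{|y_i|\le2w_i\text{ for all }i\}$, and it is at least $c_0x_1$ outside $Z$. As $\lambda\{H\le t\}\le2^dt^{\Delta(a)}$, it follows that

$$\lambda\{x\in Z:B-g\le t\}\le C(\eta^\alpha+t^\alpha).\tag{9}$$

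A perturbation of $B-g$ might violate the margin condition at levels below $\eta$. The next lemma shows that one small shift prevents this for all sign patterns at once.

**Lemma 5.** Let $\Psi$ be supported in $Z$ with $0\le\Psi\le\eta$, and let $\zeta\in(0,1]$. There is $s\in[0,\zeta\eta/2]$ such that every measurable $f=B-g+s\chi+V$ with $|V|=\Psi$ satisfies

$$\lambda\{|f|\le t\}\le C\zeta^{-1}t^\alpha\qquad(t>0).$$ □

*Proof.* By oddness it suffices to work on $\mathcal X_+$. Outside $Z$ we have $f\ge c_0x_1$, so this region contributes at most $\min\{1,t/c_0\}\le Ct^\alpha$. Inside $Z$, $|f|\le t$ implies $B-g\le t+\eta$. Thus Eq. (9) settles the case $t\ge\eta$ for every $s\ge0$.

Restrict $\lambda$ to $\{x\in Z:B-g\le2\eta\}$, and let $\nu$ be the sum of its images under the two maps $-(B-g\pm\Psi)$. Then $\nu(\mathbb R)\le C_1\eta^\alpha$ for a constant $C_1$. For $t<\eta$,

$$\lambda\{x\in Z:|f|\le t\}\le\nu([s-t,s+t]).$$

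The Hardy–Littlewood maximal inequality [17, Theorem 7.4] states that the set of $s$ with $\sup_{t>0}\nu([s-t,s+t])/(2t)>A$ has length at most $3\nu(\mathbb R)/A$. For $A=12C_1\eta^{\alpha-1}/\zeta$, this length is at most $\zeta\eta/4$. Choose $s\in[0,\zeta\eta/2]$ outside that set. For all $t<\eta$, we obtain

$$\nu([s-t,s+t])\le C\zeta^{-1}t\eta^{\alpha-1}\le C\zeta^{-1}t^\alpha,$$

because $\alpha\le1$. □

**Lemma 6.** In Lemma 5, let $\Psi=\sum_r\Psi_r$ be a finite sum of nonnegative functions with disjoint supports. Suppose that $W'=\{x\in W:\Psi\ge\zeta\eta\}$ has measure at least $5^{-d}\lambda(W)$. For each sign vector $\omega$, put

$$V_\omega=\sum_r\omega_r\Psi_r,\qquad f_\omega=B-g+s\chi+V_\omega.$$

Consider models with $p_\omega,q_\omega\ge1/2$ on $\mathcal X$ and $p_\omega-q_\omega=\rho_\omega f_\omega$, for numbers $\rho_\omega\ge\rho>0$. Suppose that the laws of the data have Kullback–Leibler divergence at most $1/2$ whenever the sign vectors differ in one entry.

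Then Assumption 3 holds for $K\ge C\zeta^{-1}\rho^{-\alpha}$, and every learned classifier $G$ satisfies

$$\max_\omega\mathrm E_\omega\mathcal E(G)\ge c\rho\zeta\eta^{1+\alpha},\qquad \max_\omega\mathrm E_\omega\mathcal D(G)\ge c\eta^\alpha.$$ □

*Proof.* The margin condition follows from Lemma 5. At a point $x\in W'$ in the support of $\Psi_r$, the value $f_\omega(x)=s+\omega_r\Psi(x)$ has sign $\omega_r$ and absolute value at least $\zeta\eta/2$. Labeling $x$ is therefore a test of $\omega_r$.

Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ shows that, with the other signs fixed, the two error probabilities sum to at least $1/2$. The error probability at $x$, averaged over $\omega$, is thus at least $1/4$. Integrating over $W'$ proves both bounds. □

We can now prove that Theorem 1(a) and (b) cannot be improved.

**Theorem 2.** Suppose that Eq. (7) holds. There is a constant $K_0$ such that, for $K\ge K_0$, all $2\le n\le m$ and every $\pi_M$,

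$$\inf_G\sup\mathrm E\,\mathcal E(G)\asymp\varepsilon_*^{1+\alpha},\qquad \inf_G\sup\mathrm E\,\mathcal D(G)\asymp\varepsilon_*^\alpha.$$

The infima are over all classifiers learned from $D_P$ and $D_U$, and the suprema are over all $(p,q,\pi)$ satisfying Assumptions 1–3. If $\pi$ is fixed and known, the same statements hold with $\varepsilon$ in place of $\varepsilon_*$. □

*Proof.* The upper bounds are in Theorem 1.

*Step 1: a fixed prior.* For a smoothness vector $\sigma$, let $h_i=\eta^{1/\sigma_i}/64$ and

$$\Psi_r=\eta\,\phi(y/h-5r)\qquad(r\in\mathbb Z^d,\ |5r_ih_i|\le w_i\text{ for all }i).$$

The supports are disjoint and lie in $Z$, since $w_i+2h_i\le1/16$. In each coordinate, the intervals $[(5r_i-1)h_i,(5r_i+1)h_i]$ cover at least one fifth of $[-w_i,w_i]$. The condition on $W'$ therefore holds with $\zeta=1$. By Eq. (8) and a change of variables,

$$\|V_\omega\|_\sigma\le C,\qquad \|\Psi_r\|_2^2\le C\eta^{2+\Delta(\sigma)},$$

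where $\|\cdot\|_2$ is the $L^2(\lambda)$ norm. Take $s$ from Lemma 5 and define

$$p_\omega=1+\rho(B-g+s\chi)+\rho\tau V_\omega,\qquad q_\omega=1-\rho(1-\tau)V_\omega.\tag{10}$$

Then $p_\omega-q_\omega=\rho f_\omega$, and the coefficient of $V_\omega$ in $u_\omega$ is $\rho(\tau+\pi-1)$. We use three families.

| Family | $\sigma$ | $\tau$ | $\eta$ |
|---|---|---|---|
| A | $\beta\vee\gamma$ | $1-\pi$ | $n^{-1/(2+\Delta_0)}$ |
| B | $\beta$ | $1$ | $m^{-1/(2+\Delta_P)}$ |
| C | $\gamma$ | $0$ | $m^{-1/(2+\Delta_N)}$ |

For a sufficiently small constant $\rho$, each family consists of densities that are at least $1/2$ and satisfy Assumption 2. The divergence between two densities bounded below by $1/2$ is at most twice their squared $L^2$ distance.

In family A, $u_\omega$ does not depend on $\omega$. Changing one sign therefore gives divergence at most $C\rho^2n\eta^{2+\Delta_0}=C\rho^2$. In families B and C, it gives at most $C\rho^2(n+m)\eta^{2+\Delta(\sigma)}\le2C\rho^2$. For small $\rho$, Lemma 6 applies to all three families and yields the lower bounds with $\varepsilon$.

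*Step 2: an unknown prior.* Take $\eta=n^{-1/(2+\alpha)}$ and $\delta=\delta_0c_0\eta/b\le\delta_0$, where $\delta_0$ is a small constant. Use the single function $\Psi=\delta g$.

Since $g\le Cb$, we have $\Psi\le\eta$ for small $\delta_0$. On the half of $W$ where $|y_1|\ge w_1/2$, we have $g\ge2^{-a_1}b$. The condition on $W'$ thus holds with the constant $\zeta=\delta_0c_02^{-a_1}$. Take $s$ from Lemma 5 and, for $\omega=\pm1$, define

$$\pi_\omega=\frac1{2-\omega\delta},\qquad p_\omega=1+\rho(B+s\chi)-\frac{\rho g}{\pi_\omega},\qquad q_\omega=1-\frac{\rho\pi_\omega}{1-\pi_\omega}(B+s\chi).$$

For small $\delta_0$ and $\rho$, these models satisfy Assumptions 1 and 2, and their densities are at least $1/2$. Note that $g$, which is only controlled in $\|\cdot\|_\beta$, does not occur in $q_\omega$.

Both models have the same unlabeled density $u=1-\rho g$. Moreover,

$$(1-\pi_\omega)(p_\omega-q_\omega)=p_\omega-u=\rho(B-g+s\chi+\omega\Psi)=\rho f_\omega.$$

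The divergence between the laws of the data is at most

$$2n\|p_+-p_-\|_2^2=8n\rho^2\|\Psi\|_2^2\le C\rho^2n\eta^{2+\alpha}=C\rho^2.$$

Lemma 6 gives the lower bounds with $n^{-1/(2+\alpha)}$. Together with Step 1, this proves the theorem, with $K_0$ the largest margin constant required by the four constructions. □

The same construction limits two natural competitors. Case (b) below includes NL-PUC with any deterministic choice of kernel widths.

**Theorem 3.** Under the conditions of Theorem 2, each of the following classifiers satisfies

$$\sup\mathrm E\,\mathcal E(G)\ge c\,n^{-(1+\alpha)/(2+\Delta_P)}$$

for every $m$.

(a) Any classifier computed from $D_P$ and the exact negative density $q$.

(b) Any classifier $\{\hat p\ge\hat u\}$, where $\hat p$ is computed from $D_P$, and $\hat u$ is either $u$ itself or the Gaussian kernel estimate from $D_U$ with a nonrandom width. □

*Proof.* Use Eq. (10) with $\sigma=\beta$, $\tau=1$ and $\eta=n^{-1/(2+\Delta_P)}$. Changing one sign changes the law of $D_P$ by divergence at most $1/2$. Since $q_\omega=1$ for all $\omega$, Lemma 6 proves (a).

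For (b), fix $x\in W'$ in the support of $\Psi_r$. Let the subscripts $\pm$ denote two models differing only in $\omega_r$. Then $u_+-u_-$ is the odd extension of $2\pi\rho\Psi_r$. In particular, $u_+(x)\ge u_-(x)$. Also, a sample from $u_+$ can be obtained from a sample from $u_-$ by reflecting some points from $\{x_1<0\}$ into $\mathcal X_+$. Each reflection moves a point closer to $x$. For both choices of $\hat u$, the variable $\hat u(x)$ is therefore stochastically larger under the model $+$.

Let $\xi$ be independent of $D_P$, with the law that $\hat u(x)$ has under the model $-$. The two error probabilities at $x$ sum to at least

$$\Pr\nolimits_+\{\hat p(x)<\xi\}+\Pr\nolimits_-\{\hat p(x)\ge\xi\}\ge\tfrac12,$$

since these are the errors of a randomized test based on $D_P$. The proof concludes as in Lemma 6. □

### 4.4. Estimation of the positive likelihood

We finally consider the estimation problem behind EL-PUC. Here $\hat\mu_P$ and $\hat\mu_U$ denote the empirical measures of the whole data sets. Let $v=S(I-T)\hat\mu_U$ and $e=v/\|v\|_2$, with $e=0$ if $v=0$. Define

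$$\tilde p=ST\hat\mu_P+\left(\int e\,d\hat\mu_P\right)e,\qquad \varepsilon_P=\max\{n^{-1/(2+\Delta_0)},\ m^{-1/(2+\Delta_P)}\}.$$

**Theorem 4.** Consider all models satisfying Assumptions 1 and 2.

(a) The minimax mean integrated square error for $p$ is of order $\varepsilon_P^2$. It is attained by $\tilde p$, with resolutions given by Eq. (5) with $\varepsilon_P$ in place of $\varepsilon$.

(b) For every $m$, every estimator of $p(z)$ has worst-case mean square error at least $cn^{-2/(2+\Delta_P)}$. □

*Proof.* (a) By (P1), $e$ is orthogonal to the range of $ST$. Given $D_U$, the estimator $\tilde p$ is thus an orthogonal series estimator, and

$$\mathrm E[\|\tilde p-p\|_2^2\mid D_U]\le\min_{t\in\mathbb R}\|p-STp-tv\|_2^2+C(2^{|j\wedge k|}+1)/n.$$

Take $t=1/\pi$. We have

$$p-STp-\pi^{-1}\mathrm Ev=(I-S)p-\theta S(I-T)q,\qquad \mathrm E\|v-\mathrm Ev\|_2^2\le C2^{|j|}/m.$$

By (P3) and the choice of resolutions, every contribution is at most $C\varepsilon_P^2$.

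For the lower bound, use families A and B with $\alpha=0$. At $x\in W'$, the two possible values of $p_\omega(x)$ differ by $2\rho\tau\eta$, where $\tau\ge\pi_0$. Comparing an estimate with their midpoint tests the corresponding sign. As in Lemma 6, the estimate is off by at least $\rho\tau\eta$ with average probability at least $1/4$. Integration over $W'$ gives $c\eta^2$.

(b) Let $\Psi_0$ be the bump centered at $z$, with $\sigma=\beta$ and $\eta=n^{-1/(2+\Delta_P)}$. Take $q=1$ and $p=1+\rho\Psi_0/\pi$ for $\pi\in\{\pi_0,1/2\}$. The two models share $u$, and for small $\rho$ their divergence is at most $1/2$. Their values of $p(z)$ differ by $c\eta$, so the same testing argument applies. □

## 5. Discussion

Under Eq. (7), a sufficiently large unlabeled sample improves on the exponent in Theorem 3 exactly when $\max\{\Delta_0,\alpha\}<\Delta_P$. For $\alpha<\Delta_P$, this means that $\gamma_i>\beta_i$ in at least one coordinate. Unlabeled samples then have an advantage over labeled negatives, because they contain positives whose fine structure can be separated from the negative class.

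Neither class has to be smoother overall. Let $d=10$ and $\alpha=1$. Suppose that $p$ has smoothness 2 in the first five coordinates and 10 in the others, and that $q$ has the reverse. Then $\Delta_P=\Delta_N=3$ and $\Delta_0=1$. DT-PUC attains $n^{-2/3}$ once $m\ge n^{5/3}$, whereas the competitors in Theorem 3 cannot beat $n^{-2/5}$.

If the smoothness 10 is raised to 20 and $m$ is large enough, the optimal rate becomes $n^{-4/5}$ for a known prior but stays at $n^{-2/3}$ for an unknown one. In general, an unknown prior costs only a constant factor when $\alpha\le\Delta_0$. When $\alpha>\Delta_0$ and unlabeled data are abundant, it costs a power of $n$.

The results also delimit what EL-PUC can achieve. For $\beta=\gamma=(2,\dots,2)$ and $d\ge2$, the minimax excess error is of order $n^{-2(1+\alpha)/(4+d)}$ for every $m\ge n$. Moreover, the pointwise rate in Theorem 4(b) is already attained by a projection of $\hat\mu_P$, by (P2) and (P3). The pointwise improvement in [21, Theorem 2] therefore cannot change the worst-case exponent, although the exponents for integrated error and classification error can be improved.

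## 6. Conclusion

We have extended the likelihood invariance theorem of Yoshida et al. to a minimax theorem for finite samples. The optimal rate separates three costs: the labeled data determine the component common to both classes, the unlabeled data determine the remaining detail, and an unknown prior adds the term $n^{-(1+\alpha)/(2+\alpha)}$.

Several questions remain. The upper bounds hold without Eq. (7), but we have not proved optimality outside that condition. We have not determined the sharp dependence on $\pi_0$, or whether the iterated logarithm in Theorem 1(c) is necessary when $\alpha\ge\Delta_0$. This study is theoretical, and DT-PUC has yet to be evaluated on measurement data.
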